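# Global Convergence of Difference-of-Convex Iterations for ψ-Ranking

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The nonconvex pairwise ψ-loss is attractive for personalized ranking because its regret bounds the ranking regret linearly. However, the ψ-ranker is computed by difference-of-convex (DC) iterations, for which only local guarantees are available. In this article, we determine which ranking these iterations produce. Over any closed convex class that is invariant under monotone transformations, a DC step retains the current strict ordering and fits a ranking support vector machine to each set of tied items. Thus, with noisy responses, an initial ranking without ties never changes. From a constant initial value, in contrast, the regret after $k$ steps is at most $2^{-k-3}$ for every distribution. Moreover, if the iterates are randomly rounded, then solving the convex subproblems inexactly adds at most the sum of their excess risks, and the factor one on this sum is optimal. Logarithmically many convex problems therefore deliver a linear regret bound. We also obtain finite termination on a sample and consistency for latent factor models, and show by example that the iterations can fail in a correctly specified linear model.

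**KEYWORDS:** Bipartite ranking; Concave-convex procedure; Hinge loss; Isotonic regression; Latent factor models; Regret bounds.

## 1. Introduction

A booking site must order hotels for each search, having observed only which hotels earlier customers chose. Such bipartite ranking problems are usually solved by fitting a ranking function under a surrogate for the pairwise zero-one loss. A good surrogate should control the ranking regret tightly, and it should be feasible to minimize.

In the literature, these two requirements have been met separately. The logistic and exponential losses are convex, but their bounds involve the square root of the surrogate regret (Agarwal 2014; Gao and Zhou 2015); see Bao and Takatsu (2025) for a related barrier in probability estimation. The pairwise hinge loss is inconsistent, because its minimizer ties items of different relevance (Gao and Zhou 2015; Uematsu and Lee 2017). Reductions to classification give linear bounds (Ailon and Mohri 2008; Balcan et al. 2008), but they fit a function of two items in place of a score. Dai, Shen, Wang, and Qu (2020) obtain a linear bound for scores through a pairwise version of the ψ-loss of Shen et al. (2003). Their statistical theory concerns a global minimizer, whereas their algorithm, built on DC programming (Liu, Shen, and Wong 2005), is shown only to reach a coordinate-wise minimizer.

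This raises the question of whether the DC iterations find the Bayes ranker. In classification the population version of the question is empty: the first step from zero minimizes the hinge risk, which already gives the Bayes rule. In ranking the first step is inconsistent, so everything depends on the later steps. General DC theory does not help, since it gives rates to critical points, or global rates under a Polyak–Łojasiewicz condition (Abbaszadehpeivasti, de Klerk, and Zamani 2024). Here every ordering of a finite set of items, once its scores are far enough apart, is a local minimizer.

In this article, we answer the question for convex classes defined by order properties alone, which include the unrestricted class and monotone classes. The iterations act only on ties. Started from a constant, they break ties without error and at least halve the regret at each step. This convergence is fragile, but rounding the iterates makes it stable:

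$$E\,\mathrm{Reg}(g_k)\le 2^{-k-3}+\sum_{j=1}^k E\varepsilon_j ,$$

where $g_k$ is the $k$th rounded iterate and $\varepsilon_j$ is the excess risk in the $j$th convex subproblem. No smoothness, margin, or correct-specification condition is needed. To our knowledge, this is the first global guarantee for the computation of a ψ-ranker, and the first distribution-free linear regret bound obtained from convex losses of score differences.

The closest earlier work concerns recursive partitioning. TreeRank (Clémençon and Vayatis 2009) splits every cell in two. With exact splits its error at depth $k$ is $O(4^{-k})$ for a smooth optimal ROC curve, but the exponent in its bound for estimated splits deteriorates with the depth. Exact binary cuts are also known never to divide a block of an isotonic regression (Luss, Rosset, and Shahar 2012). A DC step may split a cell into many parts, and our main tool is an inequality for any such split, exact or not: the irreversible damage is at most the excess hinge risk. The practice of analyzing DC iterates directly follows work on nonconvex penalties (Zhang 2010; Fan, Xue, and Zou 2014).

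Section 2 introduces the risks and the hinge inequality. Section 3 describes the DC iteration and its rounded version, and Section 4 establishes their convergence. Section 5 examines sharpness through examples, and Section 6 discusses the scope of the results. Proofs are given in the Appendix.

## 2. Method

As in Dai et al. (2020), a query $Q$ is discrete, and its $T\ge2$ items and binary responses are independent and identically distributed given $Q$. The item descriptor $Z$ may include the identity of the item. Write $\eta(q,z)=P(Y=1\mid Q=q,Z=z)$.

### 2.1. Ranking Risks

Let $(Z,Y)$ and $(Z',Y')$ be two draws for the same query, and define

$$\nu(\cdot)=P\big(Y>Y',\ (Q,Z,Z')\in\cdot\big),\qquad \Delta f=f(q,z)-f(q,z').$$

The pairwise risk, the hinge risk, and the ψ-risk are

$$R(f)=\nu(\Delta f<0)+\tfrac12\nu(\Delta f=0),\quad H(f)=\int(1-\Delta f)_+\,d\nu,\quad R_\psi(f)=\int\psi(\Delta f)\,d\nu,$$

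where $\psi(s)=\min\{1,(1-s)_+\}$, its scale being absorbed into $f$. When ties are broken at random, the expected pairwise loss of Dai et al. (2020) equals $(1-1/T)R(f)$.

For a class $\mathcal F$, let $R^*=\inf_{\mathcal F}R$ and $\mathrm{Reg}(f)=R(f)-R^*$. We call $\mathcal F$ *unrestricted* if it contains all measurable functions. In that case $R^*$ is the Bayes risk, and

$$\mathrm{Reg}(f)=E\Big[(\Delta\eta)_+\big\{I(\Delta f<0)+\tfrac12I(\Delta f=0)\big\}\Big].\tag{1}$$

### 2.2. Ranking Functions

The following condition is in force unless stated otherwise.

**Assumption A (Rank invariance).** $\mathcal F=\{f:f(q,\cdot)\in\mathcal F_q\text{ for all }q\}$, where each $\mathcal F_q$ is a nonempty convex set of measurable real functions that is closed under pointwise limits and under composition with nondecreasing maps of $\mathbb R$.

Besides the unrestricted class, this covers functions of a given partition of the items. It also covers functions that are monotone in chosen features, for instance increasing in review score and decreasing in price. We do not require $\eta\in\mathcal F$.

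For a set $B$ of items under one query, let $R_B(f)$ and $H_B(f)$ be the contributions to $R(f)$ and $H(f)$ of pairs in $B\times B$, and let $R_B^*$ and $H_B^*$ be their infima over $\mathcal F$. A *block* of $f$ is a set $\{q\}\times\{z:f(q,z)=t\}$ of positive probability. Define the *committed risk*

$$\Lambda(f)=\nu(\Delta f<0)+\sum_{D\text{ a block of }f}R_D^* .$$

This is the risk that remains if the strict comparisons of $f$ are kept and its ties are broken optimally. Hence $\Lambda(0)=R^*$, while $\Lambda(f)=R(f)$ if $f$ has no blocks. Its version on $B$ is $\Lambda_B(f)=\nu(B\times B,\Delta f<0)+\sum_DR^*_{B\cap D}$.

**Lemma 1 (Hinge inequalities).** Let $f\in\mathcal F$ and $e=H_B(f)-H_B^*$. If $f$ is integer-valued, or if $e=0$, then

$$\Lambda_B(f)\le R_B^*+e,\tag{2}$$

$$2R_B(f)\le R_B(0)+R_B^*+e.\tag{3}$$

Although the excess hinge risk does not control the ranking regret, (2) shows that it controls linearly the part that tie-breaking cannot repair. By (3), a hinge minimizer also achieves at least half of the possible improvement over a random ranking.

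## 3. Computation

### 3.1. The DC Iteration

Writing $\psi(s)=(1-s)_+-(-s)_+$ and linearizing the second term at a current function $g$ gives the convex criterion

$$S(f\mid g)=\int\big\{(1-\Delta f)_++I(\Delta g<0)\,\Delta f\big\}\,d\nu.\tag{4}$$

It satisfies $S(f\mid g)\ge R_\psi(f)$, with equality at $f=g$. It is the upper bound (11) of Dai et al. (2020), written in terms of the function and without the penalty. Denote its excess by $\varepsilon(f\mid g)=S(f\mid g)-\inf_{\mathcal F}S(\cdot\mid g)$.

**Algorithm 1 (Exact DC).** Choose $f_0\in\mathcal F$. For $j\ge1$, let $f_j$ be any minimizer of $S(\cdot\mid f_{j-1})$ over $\mathcal F$.

If each query has finitely many possible items, as in a sample, then each subproblem is a linear program for each query and has a solution. Statements about Algorithm 1 in other cases presume that its iterates exist.

**Lemma 2 (Structure of a step).** For $f,g\in\mathcal F$, with $B$ ranging over the blocks of $g$,

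$$\varepsilon(f\mid g)=\int_{\Delta g>0}(1-\Delta f)_+\,d\nu+\int_{\Delta g<0}(\Delta f-1)_+\,d\nu+\sum_B\{H_B(f)-H_B^*\}.\tag{5}$$

The first two terms vanish when $f$ reproduces the strict comparisons of $g$ with unit margin, whether or not those comparisons are correct. In particular, $\nu(\Delta g>0,\Delta f\le0)\le\varepsilon(f\mid g)$.

### 3.2. The Rounded Iteration

By Lemma 2, a tie broken by a small numerical or sampling error is treated as a settled comparison. We remove this instability by rounding with a common random shift, a standard device in linear programming (Bertsimas, Teo, and Vohra 1999).

**Algorithm 2 (Rounded DC).**

*Step 1 (Initialization):* Set $g_0=0$.

*Step 2 (Convex fit):* Obtain $f_j\in\mathcal F$ by any method, and write $\varepsilon_j=\varepsilon(f_j\mid g_{j-1})$.

*Step 3 (Rounding):* Draw one independent $U_j$ uniformly from $[0,1)$, and set $g_j=\lfloor f_j+U_j\rfloor$.

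*Step 4 (Termination):* Perform Steps 2 and 3 for $j=1,\ldots,k$, and rank by $g_k$.

The difference $\Delta\lfloor f+U\rfloor$ is either the floor or the ceiling of $\Delta f$, and has mean $\Delta f$. The integrand of (4) is affine between consecutive integers. Rounding therefore costs nothing on average:

$$E_U\,S(\lfloor f+U\rfloor\mid g)=S(f\mid g),\qquad E_U\,H_B(\lfloor f+U\rfloor)=H_B(f).\tag{6}$$

This agrees with the integer-valued form of hinge minimizers found by Uematsu and Lee (2017).

**Lemma 3 (One-step progress).** Let $f,g\in\mathcal F$. If $f$ is integer-valued, or if $\varepsilon(f\mid g)=0$, then

$$\Lambda(f)\le\Lambda(g)+\varepsilon(f\mid g),\qquad 2R(f)\le R(g)+\Lambda(g)+\varepsilon(f\mid g).$$

## 4. Theory

We first identify the limiting risk of the exact iteration from every initial value.

**Theorem 1.** Under Assumption A, the iterates of Algorithm 1 satisfy

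$$R(f_k)\le\Lambda(f_0)+2^{-k}\{R(f_0)-\Lambda(f_0)\}\le\Lambda(f_0)+2^{-k-3}.$$

In particular, $\mathrm{Reg}(f_k)\le2^{-k-3}$ if $f_0$ is constant. If $0<\eta<1$ almost surely, then each $f_k$ almost surely retains all strict comparisons of $f_{k-1}$, and $R(f_k)\ge\Lambda(f_0)$. In that case $R(f_k)\to\Lambda(f_0)$.

Thus, for noisy responses, a warm start without ties is returned with its ranking unchanged, whereas the uninformative start converges to the optimum. The next two corollaries concern the nonconvex objective itself and its computation on a sample.

**Corollary 1.** Suppose that $\mathcal F$ is unrestricted and that $\eta(Q,Z)$ has a continuous distribution given $Q$. If $f_0$ is constant, then $R_\psi(f_k)\to\inf_fR_\psi(f)$.

**Corollary 2.** Given $N$ queries with $T$ items each, run Algorithm 1 from a constant under the empirical distribution of the $NT$ records $(Q,Z,Y)$, so that records with the same query value are pooled. For every dataset and every $k\ge2\log_2(NT)$, the iterate $f_k$ is a global minimizer over $\mathcal F$ of the corresponding empirical pairwise risk.

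Our main result allows an arbitrary error in each step.

**Theorem 2.** Under Assumption A, for every distribution and every $k\ge1$, Algorithm 2 satisfies

$$E\,\mathrm{Reg}(g_k)\le2^{-k}\,\mathrm{Reg}(0)+\sum_{j=1}^k\big(1-2^{-(k-j+1)}\big)E\varepsilon_j\le2^{-k-3}+\sum_{j=1}^kE\varepsilon_j .\tag{7}$$

Inequality (7) is the counterpart of the linear bound (8) of Dai et al. (2020), with the regret of a nonconvex problem replaced by the excess risks of convex ones. If every subproblem is solved with expected excess at most $r<1$, then $\lceil\log_2(1/r)\rceil$ steps give regret $O(r\log(2/r))$.

For unrestricted $\mathcal F$, Lemma 2 of Dai et al. (2020) carries (7) over to their mean average error and discounted cumulative error, with factors $(T-1)/2$ and $(T-1)(1-1/\log_23)$. In this case Step 2 may use any model, and $\varepsilon_j$ absorbs the effects of sampling, penalization, and approximation.

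We apply this to collaborative ranking. Let $Q\in\{1,\ldots,n_1\}$ index users and $Z\in\{1,\ldots,n_2\}$ index items, with an arbitrary joint distribution. Let $\|f\|_{\max}$ be the minimum of $\max_q\|\mathbf a_q\|\max_z\|\mathbf b_z\|$ over all latent factor representations $f(q,z)=\mathbf a_q'\mathbf b_z$ of any dimension.

**Assumption B (Latent factors).** $\eta(q,z)=\sigma_q(f^\circ(q,z))$, where $\|f^\circ\|_{\max}\le M_0$ and each unknown link $\sigma_q$ is 1-Lipschitz.

Divide $N$ independent queries into $k$ batches of size $\lfloor N/k\rfloor$. In Step 2, minimize over $\|f\|_{\max}\le M_j$ the sample version of $S(f\mid g_{j-1})$, averaged over the ordered pairs within each query of batch $j$. This is a semidefinite program.

**Theorem 3.** Under Assumption B, for every $\delta>0$ there exist $k$, $M_1,\ldots,M_k$, and $C$, depending only on $\delta$ and $M_0$, such that $N\ge C(n_1+n_2)$ implies $E\,\mathrm{Reg}(g_k)\le\delta$, where the regret is relative to the Bayes ranker.

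The computed ranker is therefore consistent even when a vanishing fraction of user-item combinations is observed. The constant $C$ from our proof is very large, and we claim no competitive rate in this model.

## 5. Examples

The examples have one query and are solved in closed form. The first three use unrestricted $\mathcal F$ and the following lemma.

**Lemma 4 (Splitting at the mean).** Let $\bar\eta=E(\eta\mid B)$ and $s=E\{(\eta-\bar\eta)_+\mid B\}>0$. Suppose that

$$\{\eta(z)-\bar\eta\}\{\bar\eta-\eta(z')\}/s<\eta(z)\{1-\eta(z')\}\tag{8}$$

for all $z,z'\in B$ with $\eta(z)>\bar\eta>\eta(z')$. Then every minimizer of $H_B$ has $\Delta f=1$ on almost all such pairs, and every $\{0,1\}$-valued function with this property is a minimizer.

**Example 1 (Number of steps).** Let $\eta(Z)=Z$ be uniform on $[0.45,0.55]$. On a subinterval of width $w$ we have $s=w/8$, so the left side of (8) is at most $2w\le0.2<0.45^2$. From a constant, each exact step thus bisects every block, and (1) gives

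$$\mathrm{Reg}(f_k)=\tfrac12\cdot2^k\cdot4^{-k}\cdot\frac{0.1\cdot2^{-k}}{6}=\frac{4^{-k}}{120}.$$

With Theorem 1, the worst-case number of steps needed for regret $\delta$ is $\Theta(\log(1/\delta))$.

**Example 2 (Need for rounding).** In Example 1, take $f_1=I(Z>1/2)-tZ$ with $0<t<1$. Then $\varepsilon(f_1\mid0)\le t$, but $f_1$ has no blocks and reverses the order within each half. By (5), the functions $f_j=c_jf_1$ satisfy $\varepsilon(f_j\mid f_{j-1})\le2^{-j}t$ for $j\ge2$ and large $c_j$. The total excess is at most $2t$, while the regret stays at $1/240$. Hence no bound of the form (7) holds without Step 3.

**Example 3 (Optimal factor).** For small $r>0$, take three items with probabilities $r$, $1-r-r^2$, $r^2$ and with $\eta=\frac12+\frac r{10}$, $\frac12$, $\frac12-\frac r{10}$. The left side of (8) is at most $1/5$, so the indicator of the first item minimizes $H$. Let $f_1$ instead be the indicator of the first and third items, for which $\varepsilon_1=r^3(1+r-r^2)/10$, and solve all later steps exactly. By Lemma 2 the third item stays above the second, so $\mathrm{Reg}(g_k)\ge r^3(1-r-r^2)/10$ for all $k$. Letting $k\to\infty$ and then $r\to0$ shows that the factor one on $\sum_jE\varepsilon_j$ in (7) cannot be reduced.

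**Example 4 (A linear model).** Let $Z$ be uniform on $z_1=(0,0)$, $z_2=(\frac12,0)$, $z_3=(0,1)$, $z_4=(1,0)$, with $\eta=0.47,\,0.48,\,0.49,\,0.56$. Run Algorithm 1 from zero over the functions $f=\boldsymbol\beta'z$. This class is convex and contains a Bayes ranker, $\boldsymbol\beta=(4,3)'$, but it is not rank invariant. We have

$$H(f)=\frac14-\frac{4\beta_1+(\beta_1-\beta_2)}{400}+\int(\Delta f-1)_+\,d\nu .$$

The integral is at least $\{(\beta_1-1)_++(\beta_1-\beta_2-1)_+\}/64$, and vanishes at $(1,0)'$. The first iterate is therefore uniquely $(1,0)'$, which ties $z_1$ with $z_3$ and puts $z_3$ below $z_2$.

By Lemmas 2 and 4, $\boldsymbol\beta=(4,1)'$ solves the second subproblem even among all functions. So every linear solution is an unrestricted one, and ranks the items in the increasing order $z_1,z_3,z_2,z_4$. The same argument applies at each later step, and the regret remains $1/1600$.

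## 6. Discussion

This article shows that the DC algorithm for ψ-ranking works by repeatedly resolving the ties that make the hinge loss inconsistent. For flexible models, the results suggest starting from a constant and forming the indicator in (4) from rounded scores.

Three limitations should be noted. First, we analyze DC steps on the ranking function, so a ridge penalty and blockwise updates of latent factors are covered only through $\varepsilon_j$. Example 4 shows that correct specification of a parametric model does not suffice. Second, the proofs use the product form of $\nu$ within a query, and do not cover general dependence among responses. Third, the best base of the geometric rate lies between $1/4$ and $1/2$, and we have not determined it.

## Appendix: Technical Proofs

### A.1. Preliminaries

The risks are weighted sums over queries, and $\mathcal F$ constrains each query separately. In proving the lemmas we therefore fix one query. Let $\mu$ be the law of $Z$, $d\mu_+=\eta\,d\mu$, and $\mu_-=\mu-\mu_+$, so that $\nu=\mu_+\otimes\mu_-$.

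*Level sets.* Let $\mathcal A=\{A:1_A\in\mathcal F\}$. Thresholding $(1_A+1_{A'})/2$ and taking limits shows that $\mathcal A$ is a σ-lattice: it contains the empty and full sets and is closed under countable unions and intersections. If $f\in\mathcal F$, all sets $\{f>t\}$ and $\{f\ge t\}$ lie in $\mathcal A$. Conversely, if all sets $\{f>t\}$ lie in $\mathcal A$, then $f$ is a pointwise limit of constants plus nonnegative combinations of their indicators. Since $\mathcal F$ is a convex cone containing the constants, $f\in\mathcal F$.

*Truncation.* Truncating a score to $[-n,n]$ increases its hinge loss by at most one at each pair. By dominated convergence, a finite hinge risk is the limit of the hinge risks of the truncations.

*Gluing.* Let $B_i=\{g=t_i\}$, $i\le n$, be blocks of $g\in\mathcal F$, and let $h_i\in\mathcal F$ take values in $[0,L]$. Let $\bar h_i$ equal $0$ on $\{g<t_i\}$, $h_i$ on $B_i$, and $L$ on $\{g>t_i\}$. For $0\le t<L$,

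$$\{\bar h_i>t\}=\{g>t_i\}\cup\big(\{g\ge t_i\}\cap\{h_i>t\}\big)\in\mathcal A .$$

So $f_c=cg+\sum_i\bar h_i\in\mathcal F$ for $c>0$. It has $\Delta f_c\ge c\Delta g$ where $\Delta g>0$, and $\Delta f_c<0$ where $\Delta g<0$. Also $\Delta f_c=\Delta h_i$ on $B_i\times B_i$, and $\Delta f_c=0$ on the other ties of $g$.

*Gain curves.* Fix $B$ with $m=\mu(B)>0$ and $p=\mu_+(B)$. Here and in Section A.2, all sets are intersected with $B$. With $W$ an independent uniform variable on $[0,1]$, the position

$$V_f=\mu\{f>f(z)\}+W\mu\{f=f(z)\}$$

has Lebesgue distribution on $[0,m]$ under $\mu$. Let $\Gamma_f(u)$ be the $\mu_+$-mass of $\{V_f<u\}$. Its graph consists of the points $(\mu(A),\mu_+(A))$ for $A=\{f>t\}$ and $A=\{f\ge t\}$, joined by a segment across each block. Since $\nu=\mu_+\otimes\mu-\mu_+\otimes\mu_+$,

$$R_B(f)=\int_0^m\{p-\Gamma_f(u)\}\,du-p^2/2 .$$

We use the existence of conditional expectations given a σ-lattice (Brunk 1963, Theorems 1 and 2; see Arnold and Ziegel 2024, Definition 2.1). It provides $h$ on $B$ such that all sets $\{h>t\}$ lie in $\mathcal A$, $\int_A\eta\,d\mu\le\int_Ah\,d\mu$ for $A\in\mathcal A$, and equality holds for $A\in\sigma(h)$. We may take $0\le h\le1$. It extends to a member $\sup_rr1_{A_r}$ of $\mathcal F$, where $r$ runs over the rationals in $[0,1]$ and $A_r\in\mathcal A$ has trace $\{h>r\}$ on $B$.

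The curve $G=\Gamma_h$ is the integral of the decreasing rearrangement of $h$. It is concave, $G(u)\le\min(u,p)$, and

$$d(A):=G(\mu(A))-\mu_+(A)\ge0,\qquad A\in\mathcal A.\tag{A.1}$$

Thus $\Gamma_f\le G$ for every $f\in\mathcal F$, and

$$R_B(f)-R_B^*=\int_0^m(G-\Gamma_f)\,du.\tag{A.2}$$

This is the familiar link between isotonic regression and the ROC convex hull (Fawcett and Niculescu-Mizil 2007).

### A.2. Proof of Lemma 1

We may assume $e<\infty$. Until Step 4, $f$ is integer-valued.

*Step 1: Proof of (3).* For $A\in\mathcal A$,

$$H_B(1_A)=p(m-p)-\{m\mu_+(A)-p\mu(A)\}.$$

For $A=\{h>p/m\}$, the term in braces is $m\max_u\{G(u)-pu/m\}$. By (A.2), this is at least $R_B(0)-R_B^*$. Since $p(m-p)=2R_B(0)$, we get $H_B^*\le R_B(0)+R_B^*$. For integer $x$,

$$2I(x<0)+I(x=0)\le(1-x)_+ .\tag{A.3}$$

So $2R_B(f)\le H_B(f)=H_B^*+e$, which proves (3).

*Step 2: The excess controls the level sets.* Put $A_j=\{f\ge j\}$, $u_j=\mu(A_j)$, and $d_j=d(A_j)$. The loss $(1-\Delta f)_+$ counts the integers $j$ with $f(z)\le j\le f(z')$. Hence

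$$H_B(f)=\sum_j\{p-G(u_{j+1})+d_{j+1}\}\{u_j-G(u_j)+d_j\}.$$

With all $d_j$ set to zero, this sum is the hinge risk of the randomized score that equals $j$ when $u_{j+1}\le V_h<u_j$. That risk is at least $H_B^*$. Indeed, truncating this score and averaging over $W$ gives a nondecreasing function of $h$, which lies in $\mathcal F$, and averaging does not increase the hinge risk by Jensen's inequality.

The products $d_jd_{j+1}$ are nonnegative, and the coefficient of the linear term in $d_j$ is

$$p-G(u_{j+1})+u_{j-1}-G(u_{j-1})\ge u_{j-1}-u_{j+1},$$

because $G(u_{j-1})\le p$ and $G(u_{j+1})\le u_{j+1}$. Therefore

$$e\ge\sum_j(u_j-u_{j+1})(d_j+d_{j+1}).\tag{A.4}$$

*Step 3: The level sets control the committed risk.* Let $A^-\subset A^+$ be members of $\mathcal A$ with masses $u^-<u^+$. Let $G_D$ be the optimal gain curve of $D=A^+\setminus A^-$, and put $\tilde G(u)=\mu_+(A^-)+G_D(u-u^-)$. We claim that

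$$G-\tilde G\le d(A^-)+d(A^+)\quad\text{on }[u^-,u^+].\tag{A.5}$$

The left side is continuous and equals $d(A^\pm)$ at $u^\pm$, so we may suppose that it is maximized at an interior point $u$. A supergradient $\tau$ of $\tilde G$ at $u$ is then also a supergradient of $G$ at $u$. Thus $G(x)-\tau x$ is nondecreasing on $[0,u]$ and nonincreasing on $[u,m]$.

Put $v=\mu_+-\tau\mu$, $K=\{h>\tau\}$, and $A=A^-\cup(K\cap A^+)$. Then $v(K)=\max_x\{G(x)-\tau x\}=G(u)-\tau u$. Applying (A.1) on $D$ gives $v(A)\le\tilde G(\mu(A))-\tau\mu(A)\le\tilde G(u)-\tau u$. By additivity of $v$,

$$G(u)-\tilde G(u)\le v(K)-v(A)=\{v(K\cap A^-)-v(A^-)\}+\{v(K\cup A^+)-v(A^+)\}.$$

Since $\mu(K\cap A^-)\le u^-<u$, inequality (A.1) and the monotonicity above give

$$v(K\cap A^-)\le G(u^-)-\tau u^-=v(A^-)+d(A^-).$$

Likewise $v(K\cup A^+)\le v(A^+)+d(A^+)$. This proves (A.5).

Now replace $\Gamma_f$ by the corresponding $\tilde G$ on the interval occupied by each block of $f$, and call the result $\Gamma_f^+$. Applying (A.2) on $B$ and on each block yields

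$$\Lambda_B(f)-R_B^*=\int_0^m(G-\Gamma_f^+)\,du.\tag{A.6}$$

By (A.5), the integrand is at most $d_j+d_{j+1}$ on $[u_{j+1},u_j]$. Together with (A.4), this proves (2).

*Step 4: Real-valued minimizers.* Let $e=0$. By (6), $\lfloor f+U\rfloor$ is almost surely a minimizer. By (A.4), all of its sets $A_j$ have $d(A_j)=0$, since a nonnull $A_j$ agrees almost everywhere with some $A_i$ for which $u_i>u_{i+1}$. So $d(\{f\ge t\})=0$ for almost every $t$. Monotone limits give $d(\{f\ge t\})=d(\{f>t\})=0$ for every $t$.

Hence $\Gamma_f$ equals $G$ outside the block intervals and is a chord of $G$ on each of them. Neither (A.5) nor (A.6) requires integer values, so $\Gamma_f^+\ge G$ and (2) follows. Finally, the blocks of $\lfloor f+U\rfloor$ are unions of level sets of $f$, so concavity of $G$ gives $\Gamma_f\ge\Gamma_{\lfloor f+U\rfloor}$. Thus $R_B(f)\le R_B(\lfloor f+U\rfloor)$, and (3) follows from Step 1. ∎

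### A.3. Proofs of Lemmas 2–4

**Proof of Lemma 2.** Where $\Delta g<0$, the integrand of (4) equals $1+(\Delta f-1)_+$. Up to a null set, $\{\Delta g=0\}$ is the union of the sets $B\times B$. It therefore suffices to show that

$$\inf_{\mathcal F}S(\cdot\mid g)=\nu(\Delta g<0)+\sum_BH_B^*.\tag{A.7}$$

The inequality $\ge$ is immediate. For the reverse, enumerate the blocks and glue bounded near-minimizers $h_i$ of $H_{B_i}$, $i\le n$, shifted to be nonnegative. As $c\to\infty$, dominated convergence gives

$$S(f_c\mid g)\to\nu(\Delta g<0)+\sum_{i\le n}H_{B_i}(h_i)+\sum_{i>n}\nu(B_i\times B_i).$$

The last sum tends to zero as $n\to\infty$. ∎

**Proof of Lemma 3.** Let $B$ and $D$ range over the blocks of $g$ and $f$. Write $e_B=H_B(f)-H_B^*$ and $x=\int_{\Delta g>0}(1-\Delta f)_+\,d\nu$, so that $x+\sum_Be_B\le\varepsilon(f\mid g)$ by (5). Then

$$2\nu(\Delta g>0,\Delta f<0)+\nu(\Delta g>0,\Delta f=0)\le x .$$

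This follows from (A.3) if $f$ is integer-valued, and both sides vanish if $\varepsilon(f\mid g)=0$. In either case Lemma 1 applies to every $B$. By (3),

$$2R(f)\le2\nu(\Delta g<0)+x+\sum_B\{R_B(0)+R_B^*+e_B\}\le R(g)+\Lambda(g)+\varepsilon(f\mid g).$$

Next fix $D$ and glue the minimizers of $R_{B_i\cap D}$, $i\le n$. Letting $n\to\infty$ gives $R_D^*\le\nu(D\times D,\Delta g<0)+\sum_BR^*_{B\cap D}$. Summing over $D$,

$$\begin{aligned}\Lambda(f)&\le\nu(\Delta f<0)+\nu(\Delta f=0,\Delta g<0)+\sum_{B,D}R^*_{B\cap D}\\&\le\nu(\Delta g<0)+\nu(\Delta g>0,\Delta f<0)+\sum_B\Lambda_B(f).\end{aligned}$$

By (2), this is at most $\Lambda(g)+x+\sum_Be_B$. ∎

**Proof of Lemma 4.** On $B\times B$, put $\kappa(z,z')=(\eta(z)-\bar\eta)_+(\bar\eta-\eta(z'))_+/s$. Then $\iint\kappa\,d\mu\,d\mu=m^2s$, and

$$\int_{B\times B}\Delta f\,d\nu=m\int_B(\eta-\bar\eta)f\,d\mu=\iint\kappa\,\Delta f\,d\mu\,d\mu$$

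for bounded $f$. Using $(1-x)_+=1-x+(x-1)_+$, we obtain

$$H_B(f)=p(m-p)-m^2s+\iint\Big[\kappa\,(1-\Delta f)_++\big\{\eta(z)(1-\eta(z'))-\kappa\big\}(\Delta f-1)_+\Big]d\mu\,d\mu .$$

By truncation, this extends to every $f$ with finite hinge risk. By (8), the integrand is nonnegative, and it is positive wherever $\kappa>0$ and $\Delta f\ne1$. It vanishes for the stated $\{0,1\}$-valued functions. ∎

### A.4. Proofs of Theorems 1 and 2 and the Corollaries

**Proof of Theorem 1.** Lemma 3 gives $\Lambda(f_j)\le\Lambda(f_0)$ for all $j$, and hence $2R(f_k)\le R(f_{k-1})+\Lambda(f_0)$. Iterating proves the first bound. The second follows from

$$R(f_0)-\Lambda(f_0)\le\sum_B\tfrac12\mu_+(B)\mu_-(B)\le\sum_B\mu(B)^2/8\le1/8$$

for each query.

If $0<\eta<1$, then $\nu$ and the symmetric measure $\mu\otimes\mu$ have the same null sets. By (5), $\Delta f_{k-1}>0$ implies $\Delta f_k\ge1$ almost everywhere, and by symmetry $\Delta f_{k-1}<0$ implies $\Delta f_k\le-1$. Summing over the blocks of $f_0$, we get $R(f_k)=\nu(\Delta f_0<0)+\sum_BR_B(f_k)\ge\Lambda(f_0)$. ∎

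**Proof of Corollary 1.** By (A.7) and $H_B^*\le H_B(0)$,

$$R_\psi(f_{k+1})\le S(f_{k+1}\mid f_k)\le R(f_k)+\tfrac12\nu(\Delta f_k=0).$$

By (1), $P(\Delta f_k=0)\le P(|\Delta\eta|\le t)+4\,\mathrm{Reg}(f_k)/t$ for every $t>0$. Since $P(\Delta\eta=0)=0$, Theorem 1 gives $\limsup_kR_\psi(f_k)\le R^*$. On the other hand, $R_\psi\ge R\ge R^*$ everywhere. ∎

**Proof of Corollary 2.** The subproblems separate over query values. For a value with $n\le NT$ records, the conditional empirical risk is an integer multiple of $1/(2n^2)$. By Theorem 1 its excess is at most $2^{-k-3}<1/(2n^2)$, and so is zero. ∎

**Proof of Theorem 2.** Put $e_j=\varepsilon(g_j\mid g_{j-1})$, so that $Ee_j=E\varepsilon_j$ by (6). Each $g_j$ is integer-valued and lies in $\mathcal F$, and $\Lambda(g_0)=R^*$. Lemma 3 gives $\Lambda(g_j)\le R^*+\sum_{i\le j}e_i$, and then

$$\mathrm{Reg}(g_j)\le\tfrac12\mathrm{Reg}(g_{j-1})+\tfrac12\sum_{i\le j}e_i .$$

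Iterating, taking expectations, and using $\mathrm{Reg}(0)\le1/8$ yields (7). ∎

### A.5. Proof of Theorem 3

We apply Theorem 2 with unrestricted $\mathcal F$. The max-norm is a norm that dominates the largest absolute entry, with equality for functions of $q$ alone. It is submultiplicative under entrywise products, as is seen by taking tensor products of the factors.

*Approximation.* Let $\|f\|_{\max}\le M$ and $g=\lfloor f+U\rfloor$, and let $L\ge2$ be an integer. We show that, for some $M'$ depending only on $(L,M,M_0)$,

$$E_U\inf_{\|h\|_{\max}\le M'}\varepsilon(h\mid g)\le19/L.\tag{A.8}$$

First, $S(\cdot\mid g)$ has an integer-valued minimizer $h_1$, by linear programming and (6). For each $q$, isolate the levels of $h_1(q,\cdot)$ that contain its conditional $i/L$-quantiles, $0<i<L$, and merge each run of remaining levels into one group. Number the resulting groups consecutively to obtain $h_2$, with values in $[0,2L]$. The integer $\Delta h_2$ lies between $0$ and $\Delta h_1$. The loss in (4) can therefore increase only within a merged group, and by at most one. Each merged group has conditional probability at most $1/L$, so $\varepsilon(h_2\mid g)\le1/L$.

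Second, let $w=L^{-2}$ and $\zeta=\lfloor f^\circ/w+U'\rfloor$, with $U'$ an independent copy of $U$. For fixed $(U,U')$, let $\bar\eta$ and $h_3$ be the conditional means of $\eta$ and $h_2$ given $(Q,g,\zeta)$. Then $|\eta-\bar\eta|\le w$ by Assumption B. Let $\bar S$ denote (4) computed with $\bar\eta$ in place of $\eta$. Conditional independence of the two items and Jensen's inequality give

$$S(h_3\mid g)=\bar S(h_3\mid g)\le\bar S(h_2\mid g)\le S(h_2\mid g)+2w(1+2L).$$

Hence $\varepsilon(h_3\mid g)\le7/L$.

Third, write $h_3=\sum_{i,l}c_{il}(q)I(g=i)I(\zeta=l)$, where $|c_{il}|\le2L$ and $|i|,|l|\le J=\lceil\max(M,M_0/w)\rceil+1$. Choose polynomials $p_i$, depending only on $J$ and $w$, with

$$\sum_{|i|\le J}\int_{-J}^J\big|p_i(x)-I(\lfloor x\rfloor=i)\big|\,dx\le w,$$

and put $h_4=\sum_{i,l}c_{il}(q)\,p_i(f+U)\,p_l(f^\circ/w+U')$. The properties of the max-norm bound $\|h_4\|_{\max}$ by a constant $M'(L,M,M_0)$. Since $U$ and $U'$ are independent, $E_{U,U'}|h_4-h_3|\le2L(2w+w^2)\le6/L$ at each $(q,z)$. The integrand of (4) is 1-Lipschitz in the score difference, so replacing $h_3$ by $h_4$ costs at most $12/L$ on average. This proves (A.8).

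*Estimation.* Srebro and Shraibman (2005) show that the Rademacher complexity of $\{\|f\|_{\max}\le M\}$ on any $n$ entries is at most $c_0M\{(n_1+n_2)/n\}^{1/2}$, for an absolute constant $c_0$. Condition on $g_{j-1}$, which is independent of batch $j$, and let $n=\lfloor N/k\rfloor$. The sample criterion is an average, over pairs of list positions, of means of $n$ independent terms. Symmetrization and contraction, applied to each of these means, give

$$E\varepsilon_j\le E\inf_{\|h\|_{\max}\le M_j}\varepsilon(h\mid g_{j-1})+4c_0M_j\{(n_1+n_2)/n\}^{1/2}.$$

*Conclusion.* Choose $k$ with $2^{-k-3}\le\delta/3$, and then $L$ with $19k/L\le\delta/3$. Set $M_1=M'(L,0,M_0)$ and $M_j=M'(L,M_{j-1},M_0)$ for $j\ge2$. Finally, take $C$ so large that the $k$ estimation terms sum to at most $\delta/3$. The result follows from (7) and (A.8). ∎
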